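\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\bf Minimax Bayes estimation of a normal mean under an uncertain convex constraint}

\medskip
Claude. Autonomous unpublished manuscript

\bigskip
{\sc Summary}
\end{center}

{\small
We study the estimation of a $p$-variate normal mean $\theta$ thought to lie in a convex set $C$. The prior translates $C$ by a random vector $\alpha$, and may also give positive probability to the absence of any constraint. Under squared error loss, we prove that the Bayes estimator dominates the unbiased estimator on $C$ whenever $\alpha$ is spherically symmetric and unimodal, in every dimension and without moment conditions. It is therefore minimax when $C$ is a half-line, an orthant or any other convex cone with interior points. No other distribution of $\alpha$ gives the same guarantee. The result contains both Hartigan's theorem for a known convex constraint and the theorem of Marchand and Nicoleris for a normally distributed lower bound.

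\medskip
\noindent {\it AMS subject classifications:} 62C20, 62F10, 62F15, 62F30.

\noindent {\it Keywords and phrases:} Bayes estimator; Convex constraint; Hierarchical prior; Minimax; Uncertain constraint; Unimodality.
}

\section{Introduction}

Let $X\sim N_p(\theta,\sigma^2I_p)$ with known $\sigma^2$, and suppose that $\theta$ is to be estimated under loss $\|\delta-\theta\|^2$ with the information that it belongs to a convex set $C$. Much is known when this information is certain (see Marchand and Strawderman, 2004; van Eeden, 2006). In particular, the Bayes estimator for the uniform prior on $C$ dominates $X$ on $C$, as shown by Katz (1961) for a half-line and by Hartigan (2004) for convex sets with non-empty interior. That estimator never leaves $C$, however strongly the data contradict the constraint. A remedy, going back to O'Hagan and Leonard (1976), is to make the constraint itself random. Liseo and Loperfido (2003) developed a multivariate version, and Wan and Griffiths (1998) placed prior odds on the validity of an interval constraint.

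Marchand and Nicoleris (2018) found that such a hedge need not sacrifice dominance. For $p=1$, a flat prior on $[\alpha,\infty)$ and $\alpha\sim N(0,\sigma_\alpha^2)$, they showed that the Bayes estimator dominates $X$ for $\theta\ge0$ and is minimax. They suggested doubly-bounded and multivariate problems for further study. Their theorem and Hartigan's are the closest results that we know of. Estimators of a related form arise when $\theta$ is constrained relative to the mean of a second observation (e.g., Marchand and Sadeghkhani, 2018), but the risk is then also averaged over that observation.

Here we take an arbitrary dimension, an arbitrary convex set, and the priors
\begin{equation}\label{prior}
\pi(\theta)\,=\,w+(1-w)\,P(\theta\in C+\alpha),\qquad \alpha\sim G,\quad 0\le w<1 .
\end{equation}
We prove that \emph{the Bayes estimator dominates $X$ on $C$, for all $C$, $w$ and $\sigma^2$, if and only if $G$ is spherically symmetric and unimodal about the origin}. Hartigan's theorem is the case $w=0$, $\alpha\equiv0$. That of Marchand and Nicoleris is the case $w=0$, $C=[0,\infty)$ with $G$ normal. Student, Cauchy and Laplace translations are now covered, as are uniform distributions on balls and mixtures with a mass at the origin. In particular, any proper hyperprior may be placed on $\sigma_\alpha^2$.

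The sign change argument of Marchand and Nicoleris is univariate and relies on the normal form of $G$. In our setting, moreover, the marginal density need not be log-concave, nor have a superharmonic square root. We start from Hartigan's combination of a divergence inequality with Stein's identity. We apply the inequality to a whole sequence of kernels derived from $G$, both at $\theta$ and at data-dependent points of $C$. A suitable weighted sum of the resulting relations bounds the gain in risk from below by a nonnegative quadratic form.

Section 2 sets up the priors, gives examples and derives the required properties of the marginal density. Section 3 contains the dominance and minimaxity theorem, its converse, and a complement on non-spherical normal translations. Section 4 closes with some remaining questions.

\section{Priors, examples and marginal identities}

Throughout, $C\ne\R^p$ is a closed convex set with non-empty interior, $Z\sim N_p(0,I_p)$ is independent of $\alpha$ and has density $\phi$, and $\nabla^2$ is the Laplacian. The prior (\ref{prior}) arises in two stages. The constraint set is $\R^p$ with probability $w$ and $C+\alpha$ otherwise. Given this set, the prior density of $\theta$ is its indicator function. The prior may be improper, and ``Bayes'' is meant in the generalized sense.

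We call $G$ \emph{spherically unimodal} if it is a mixture of a mass at $0$ and a density that is a nonincreasing function of $\|\alpha\|$; either part may be absent. Equivalently, $\alpha$ is uniform on a ball centred at $0$ with a random radius $\xi\ge0$.

Write $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. We use Stein's (1981) identity in the following form: for $\sigma=1$,
\begin{equation}\label{stein}
E_\theta[\mathcal SV(X)]=0,\qquad\text{where }\ \mathcal SV(x)=\dv V(x)-(x-\theta)\cdot V(x),
\end{equation}
for any continuously differentiable vector field $V$ such that $\|V\|$ and $|\mathcal SV|$ are bounded by a polynomial. The next formulas are standard, and we only check that they apply.

\begin{lemma}\label{basic}
Let $G$ be any distribution on $\R^p$ and let $F$ be the density of $\alpha+\sigma Z$. The marginal density and the Bayes estimator under (\ref{prior}) are
\[
m(x)=w+(1-w)\int_CF(x-y)\,dy,\qquad \delta_\pi(x)=x+\sigma^2\,\frac{\nabla m(x)}{m(x)} .
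\]
The risk of $\delta_\pi$ is finite and continuous, and
\begin{equation}\label{risk}
\Delta(\theta):=R(\theta,\delta_\pi)-p\sigma^2=\sigma^4E_\theta\Big[\,2\,\frac{\nabla^2m}{m}-\frac{\|\nabla m\|^2}{m^2}\Big].
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Dividing $X$, $\theta$, $\alpha$ and $C$ by $\sigma$, we may take $\sigma=1$. The formula for $m$ follows from Fubini's theorem. Differentiation gives $\nabla m/m=E(\theta-x\mid x)$ and $\nabla^2m/m=E(\|\theta-x\|^2\mid x)-p$. Since $\pi\le1$, Jensen's inequality yields
\[
E(\|\theta-x\|^2\mid x)\le4\log E(e^{\|\theta-x\|^2/4}\mid x)\le4\log\{2^{p/2}/m(x)\}.
\]
The right-hand side grows at most quadratically, because $m(x)$ exceeds a positive multiple of $e^{-\|x\|^2}$. Thus the risk is finite and continuous, and (\ref{stein}) with $V=\nabla m/m$ gives (\ref{risk}). \qed

\subsection{Example (one or two bounds)}\label{exbounds}

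Let $p=1$ and $C=[m_1,m_2]$, and let $J$ be the c.d.f.\ of $\alpha+\sigma Z$. Then
\[
\delta_\pi(x)=x+\sigma^2\,\frac{(1-w)\{F(x-m_1)-F(x-m_2)\}}{w+(1-w)\{J(x-m_1)-J(x-m_2)\}} .
\]
For $C=[m_1,\infty)$, the terms in $m_2$ are dropped. With $C=[0,\infty)$, $w=0$ and $\alpha\sim N(0,\sigma^2_\alpha)$, we recover the estimators of Marchand and Nicoleris,
\begin{equation}\label{deltac}
\delta_c(x)=x+c\sigma\,\rho(cx/\sigma),\qquad c=\frac{\sigma}{\sqrt{\sigma^2+\sigma_\alpha^2}},
\end{equation}
where $\rho=\phi/\Phi$ and $\Phi$ is the $N(0,1)$ c.d.f.

\subsection{Example (linear inequalities)}\label{exlinear}

Let $C=\{\theta:D\theta\ge0\}$, where the matrix $D$ has full row rank. This covers orthant, simple order, tree order and umbrella restrictions. The translated constraint reads $D\theta\ge D\alpha$, so each inequality has its own uncertain bound. If $\alpha$ is spherical normal or Student, then the vector of bounds is normal or Student with scale matrix proportional to $DD^\top$.

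\subsection{A Poisson representation and its consequences}

In this subsection, $\sigma=1$ and $G$ is spherically unimodal. Given $\xi=r>0$, the density of $\alpha+Z$ at $z$ is $P(\|Z+z\|\le r)/V_r$, where $V_r$ is the volume of a ball of radius $r$. The Poisson mixture form of the noncentral chi-square distribution therefore gives
\[
(1-w)F(z)=f(\|z\|^2/2),\qquad f(t)=\sum_{i\ge0}a_i\,\frac{e^{-t}t^i}{i!},\qquad a_i=(1-w)\,E[a_i(\xi)].
\]
Here $a_i(r)=P(\chi^2_{p+2i}\le r^2)/V_r$ for $r>0$, while $a_0(0)=\phi(0)$ and $a_i(0)=0$ for $i\ge1$. Unimodality enters the dominance proof through the inequalities
\[
\phi(0)\ge a_0\ge a_1\ge a_2\ge\cdots\ge0 .
\]
For $n\ge0$, define
\[
f_n(t)=\sum_{i\ge0}a_{i+n}\frac{e^{-t}t^i}{i!},\qquad b_n=f_n-f_{n+1},\qquad g_n=\sum_{k\ge0}2^{-k-1}f_{n+k},\qquad h_n=g_n-g_{n+1}.
\]
All these functions lie between $0$ and $f=f_0$, and $\sum_nb_n\le f$. From the definitions and termwise differentiation,
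\begin{equation}\label{relations}
f_n'=-b_n,\qquad 2g_n-g_{n+1}=f_n,\qquad h_n-h_n'=2h_n-h_{n+1}=b_n .
\end{equation}
The last relation implies $h_n\le2^nh_0$.

Let $\mathcal F$ be the space of functions $\psi=\sum_n\ell_nf_n$ with $\sum_n|\ell_n|<\infty$. It is closed under differentiation, and it contains $f_n,b_n,g_n,h_n$, each with $\sum_n|\ell_n|\le2$. Since $f_n(t)=\int_t^\infty b_n$, polar coordinates and Fubini's theorem give
\[
\int\|z\|^2\,b_n(\|z\|^2/2)\,dz=p\int f_n(\|z\|^2/2)\,dz\le p .
\]
Hence, for $\psi\in\mathcal F$, the functions $\psi$, $(1+\|z\|^2)\psi'$ and $(1+\|z\|^2)\psi''$, with argument $\|z\|^2/2$, are integrable over $\R^p$.

In integrals over $y$, the omitted argument will always be $\|y-x\|^2/2$. For $\psi\in\mathcal F$, set
\[
M[\psi](x)=\int_C\psi\,dy,\qquad A[\psi](x)=\int_C\{p\,\psi+\|y-x\|^2\psi'\}\,dy .
\]
Then $m=w+M[f]$. By the integrability just noted, $M[\psi]$ is twice continuously differentiable, with
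\begin{equation}\label{derivs}
\nabla M[\psi](x)=\int_C(x-y)\,\psi'\,dy,\qquad \nabla^2M[\psi]=A[\psi'] .
\end{equation}
Finally, for $\eta\in\R^p$, let
\[
B_\eta[\psi](x)=A[\psi](x)+(\eta-x)\cdot\nabla M[\psi](x).
\]
For the normal kernel, part (a) below is the inequality behind Hartigan's (2004) theorem.

\begin{lemma}\label{geometry}
The following hold at every $x\in\R^p$.
\begin{enumerate}
\item[(a)] If $\psi\in\mathcal F$ is nonnegative and $\eta\in C$, then $B_\eta[\psi]\ge0$.
\item[(b)] For all $i,j\ge0$, $\ M[b_j]\,A[b_i]+\nabla M[f_j]\cdot\nabla M[b_i]\ge0$.
\item[(c)] If $\theta\in C$, $K=2p+\|x-\theta\|^2$ and $\psi=\sum_n\ell_nf_n\in\mathcal F$, then
\[
\|\nabla M[\psi]\|\le\sqrt K\,m\sum_n|\ell_n|,\qquad |A[\psi]|\le K\,m\sum_n|\ell_n| .
\]
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} (a) By (\ref{derivs}),
\begin{equation}\label{Bint}
B_\eta[\psi](x)=\int_C\{p\,\psi+(y-x)\cdot(y-\eta)\,\psi'\}\,dy .
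\end{equation}
Let $C_r=\{y\in C:\|y-\eta\|\le r\}$. The same integral over $C_r$ is the derivative at $s=1$ of
\[
\int_{C_r}s^p\,\psi\big(\|\eta+s(y-\eta)-x\|^2/2\big)\,dy=\int_{\eta+s(C_r-\eta)}\psi\,dy .
\]
By convexity, the sets $\eta+s(C_r-\eta)$ increase with $s$, so this derivative is nonnegative. Now let $r\to\infty$.

(b) If $M[b_j](x)=0$, both terms vanish. Otherwise the barycentre $\eta=\int_Cy\,b_j\,dy/M[b_j](x)$ belongs to $C$, and $\nabla M[f_j](x)=M[b_j](x)\,(\eta-x)$ by (\ref{relations}) and (\ref{derivs}). The expression in (b) thus equals $M[b_j]\,B_\eta[b_i]$, and (a) applies.

(c) It suffices to treat $\psi=f_n$. We have $2(y-x)\cdot(y-\theta)\ge\|y-x\|^2-\|x-\theta\|^2$. Together with (\ref{Bint}) and $B_\theta[f_n]\ge0$, this gives
\[
\int_C\|y-x\|^2\,b_n\,dy\le2p\,M[f_n]+\|x-\theta\|^2M[b_n]\le Km .
\]
Thus $-Km\le A[f_n]\le pm$. The Cauchy--Schwarz inequality gives $\|\nabla M[f_n]\|^2\le Km\,M[b_n]\le Km^2$. \qed

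\section{Dominance and minimaxity of the hierarchical Bayes estimators for $\theta\in C$}

\subsection{Spherically unimodal translations}

The estimator $X$ has constant risk $p\sigma^2$. It remains minimax on $C$ whenever $C$ contains balls of arbitrarily large radius (Marchand and Strawderman, 2012, Theorem 1, applied to the translation group). For such sets, which include all convex cones with interior points, an estimator that dominates $X$ is minimax.

Besides Lemma \ref{geometry}, our main theorem needs an inequality for sequences. It involves the weights
\[
\gamma_k=2^{-k}-3^{-k}\quad(k\ge0),\qquad \gamma_{ij}=2^{-i}\gamma_{j-i}\quad(0\le i<j),
\]
which satisfy $\sum_k\gamma_k=1/2$ and $\sum_{i<j}\gamma_{ij}=1$.

\begin{lemma}\label{quadratic}
Let $(e_n)_{n\ge0}$ be a bounded sequence in $\R^p$, and put
\begin{equation}\label{seq}
v_n=2e_n-e_{n+1},\qquad d_n=e_n-e_{n+1},\qquad u_n=2d_n-d_{n+1}.
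\end{equation}
Define
\[
Q_0=v_0\cdot e_1-2\sum_{0\le i<j}\gamma_{ij}\,(u_i\cdot v_j+d_i\cdot u_j),\qquad
Q_j=Q_0+4\sum_{i=0}^{j-1}\gamma_{ij}\,d_i\cdot v_0\quad(j\ge1).
\]
Then $Q_j\ge\frac56\|e_1\|^2$ for every $j\ge0$.
\end{lemma}

\noindent{\bf Proof.} All series below converge absolutely. Since $\gamma_0=0$ and $2\gamma_k-\gamma_{k-1}=3^{-k}$,
\[
s_i:=\sum_{k\ge1}\gamma_kv_{i+k}=\sum_{k\ge1}3^{-k}e_{i+k},\qquad
t_i:=\sum_{k\ge1}\gamma_ku_{i+k}=\sum_{k\ge1}3^{-k}d_{i+k}.
\]
From $t_i=s_i-s_{i+1}$ and $s_{i+1}=3s_i-e_{i+1}$, we get $2s_i=e_{i+1}-t_i$. Consequently
\[
2\sum_{i<j}\gamma_{ij}(u_i\cdot v_j+d_i\cdot u_j)
=\sum_{i\ge0}2^{-i}(2u_i\cdot s_i+2d_i\cdot t_i)
=\sum_{i\ge0}2^{-i}(u_i\cdot e_{i+1}+d_{i+1}\cdot t_i).
\]
Put $N=\sum_{i\ge1}2^{-i}\|d_i\|^2$. A shift of index gives
\[
\sum_{i\ge0}2^{-i}u_i\cdot e_{i+1}=\sum_{i\ge0}2^{1-i}d_i\cdot e_{i+1}-\sum_{i\ge1}2^{1-i}d_i\cdot e_i=2d_0\cdot e_1-2N,
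\]
and the Cauchy--Schwarz inequality gives
\[
\sum_{i\ge0}2^{-i}d_{i+1}\cdot t_i
=2\sum_{k\ge1}3^{-k}\sum_{n\ge1}2^{-n}d_n\cdot d_{n+k-1}
\le2N\sum_{k\ge1}3^{-k}2^{(k-1)/2}=\frac{2N}{3-\sqrt2}\le\frac43N .
\]
As $v_0-2d_0=e_1$, it follows that
\begin{equation}\label{Q0}
Q_0\ge\|e_1\|^2+\tfrac23N ,
\end{equation}
which settles the case $j=0$.

Let $j\ge1$. The term $i=0$ of $Q_j-Q_0$ equals $2\gamma_j(\|v_0\|^2-e_1\cdot v_0)$. Completing squares, we have
\[
\tfrac16\|e_1\|^2-2\gamma_j\,e_1\cdot v_0\ge-6\gamma_j^2\|v_0\|^2,\qquad
\tfrac23\|d_i\|^2+4\gamma_{j-i}\,d_i\cdot v_0\ge-6\gamma_{j-i}^2\|v_0\|^2 .
\]
We use the second inequality with weight $2^{-i}$ for $1\le i<j$. With (\ref{Q0}), this yields
\[
Q_j\ge\tfrac56\|e_1\|^2+2^{1-j}\big\{1-(2/3)^j-\Gamma_j\big\}\|v_0\|^2,\qquad \Gamma_j=3\sum_{k=1}^j2^k\gamma_k^2 .
\]
It remains to see that the expression in braces is nonnegative. Since $2^k\gamma_k^2=2^{-k}-2\cdot3^{-k}+(2/9)^k$, the sequence $\Gamma_j$ increases to $6/7$. For $j\ge5$, we have $1-(2/3)^j\ge211/243>6/7$. For $j=1,2,3,4$, the values of $\Gamma_j$ are below $0.17$, $0.40$, $0.59$, $0.71$, while those of $1-(2/3)^j$ are above $0.33$, $0.55$, $0.70$, $0.80$. \qed

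\begin{theorem}\label{main}
Let $X\sim N_p(\theta,\sigma^2I_p)$ with $p\ge1$, and let $C\ne\R^p$ be closed and convex with non-empty interior. Let $\pi$ be the prior (\ref{prior}), with $0\le w<1$ and $G$ spherically unimodal. Then
\[
R(\theta,\delta_\pi)\le p\sigma^2\qquad\text{for all }\theta\in C .
\]
The inequality is strict in the interior of $C$. Unless $G$ is degenerate at $0$, it is strict on an open set containing $C$. Thus $\delta_\pi$ dominates $X$ on $C$, and it is minimax on $C$ if $C$ contains balls of arbitrarily large radius.
\end{theorem}

\noindent{\bf Proof.} Spherical unimodality is preserved by rescaling, so we take $\sigma=1$. Fix $\theta\in C$ and define the following functions of $x$:
\begin{gather*}
v_n=\frac{\nabla M[f_n]}m,\qquad u_n=\frac{\nabla M[b_n]}m,\qquad e_n=\frac{\nabla M[g_n]}m,\qquad d_n=\frac{\nabla M[h_n]}m,\\
\lambda_n=\frac{M[b_n]}m,\qquad \beta_n=\frac{B_\theta[h_n]}m .
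\end{gather*}
By (\ref{relations}), the four vector sequences satisfy (\ref{seq}). We also have $v_0=\nabla m/m$, $\lambda_n\ge0$ and $\sum_n\lambda_n\le1$. Lemma \ref{geometry}(a), applied to $h_n$ and to $2^nh_0-h_n$, shows that
\begin{equation}\label{beta}
0\le\beta_n\le2^n\beta_0 .
\end{equation}
By Lemma \ref{geometry}(c), all these functions, and also $A[b_n]/m$, are bounded in norm by one polynomial in $x$ that does not depend on $n$. This justifies the uses of (\ref{stein}) and the interchanges of sums and expectations below. We establish in turn:
\begin{enumerate}
\item[{\bf (i)}] $-\Delta(\theta)=E_\theta[\,2\beta_0+v_0\cdot e_1\,]$;
\item[{\bf (ii)}] $E_\theta[\,\lambda_j\beta_i+u_i\cdot v_j+d_i\cdot u_j-2\lambda_j\,d_i\cdot v_0\,]\ge0$ for all $i,j\ge0$;
\item[{\bf (iii)}] $-\Delta(\theta)\ge E_\theta[\,\beta_0+\frac56\|e_1\|^2\,]$.
\end{enumerate}

For {\bf (i)}, use (\ref{derivs}), the definition of $B_\theta$ and the relation $h_i-h_i'=b_i$ to obtain
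\begin{equation}\label{Sd}
\mathcal Sd_i=\frac{A[h_i']+(\theta-x)\cdot\nabla M[h_i]}m-d_i\cdot v_0=\beta_i-\frac{A[b_i]}m-d_i\cdot v_0 .
\end{equation}
By (\ref{stein}), $E_\theta[A[b_0]/m]=E_\theta[\beta_0-d_0\cdot v_0]$. Since $\nabla^2m=-A[b_0]$, formula (\ref{risk}) becomes
\[
-\Delta(\theta)=E_\theta[\,2\beta_0+v_0\cdot(v_0-2d_0)\,].
\]
This is {\bf (i)}, because $v_0-2d_0=e_1$.

For {\bf (ii)}, note that $\nabla\lambda_j=u_j-\lambda_jv_0$. Hence, by (\ref{Sd}),
\[
\mathcal S(\lambda_jd_i)=\lambda_j\,\mathcal Sd_i+d_i\cdot\nabla\lambda_j
=\lambda_j\beta_i-\lambda_j\frac{A[b_i]}m+d_i\cdot u_j-2\lambda_j\,d_i\cdot v_0 .
\]
This has expectation zero, and Lemma \ref{geometry}(b) says that $-\lambda_jA[b_i]/m\le u_i\cdot v_j$.

For {\bf (iii)}, multiply {\bf (ii)} by $2\gamma_{ij}$, sum over $0\le i<j$, and subtract the result from {\bf (i)}. In the notation of Lemma \ref{quadratic}, this gives
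\[
-\Delta(\theta)\ge E_\theta\Big[2\beta_0-2\sum_{j\ge1}\lambda_j\sum_{i=0}^{j-1}\gamma_{ij}\beta_i\Big]
+E_\theta\Big[\Big(1-\sum_{j\ge1}\lambda_j\Big)Q_0+\sum_{j\ge1}\lambda_jQ_j\Big].
\]
By (\ref{beta}), $\sum_{i=0}^{j-1}\gamma_{ij}\beta_i\le\beta_0\sum_k\gamma_k=\beta_0/2$, so the first integrand is at least $\beta_0$. The second is a convex combination of the $Q_j$, so it is at least $\frac56\|e_1\|^2$ by Lemma \ref{quadratic}. This proves {\bf (iii)}, and in particular $\Delta(\theta)\le0$.

We turn to strictness. If $\psi\in\mathcal F$ is positive, then $M[\psi]$ is positive and tends to $0$ as the distance from $x$ to $C$ tends to infinity. That distance is unbounded, since $C$ lies in a half-space. Hence $\nabla M[\psi]\ne0$ on a non-empty open set.

If $G$ is not degenerate at $0$, then all the $a_i$ are positive, and so $g_1>0$. Thus $E_\theta\|e_1\|^2>0$, and $\Delta<0$ on $C$. The set $\{\Delta<0\}$ is open by Lemma \ref{basic}. If $G$ is degenerate at $0$, then $h_0=f/2>0$. When $C$ contains the ball of radius $\varepsilon>0$ about $\theta$, Lemma \ref{geometry}(a), applied to all $\eta$ in this ball, gives $\beta_0\ge\varepsilon\|d_0\|$. Hence $E_\theta[\beta_0]>0$. \qed

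\begin{remark}
For $\sigma=1$ and $G=N_p(0,\sigma_\alpha^2I_p)$, we have $f_n=(1-c^2)^nf$, with $c$ as in (\ref{deltac}). Then $e_1=\frac{1-c^2}{1+c^2}\,v_0$, and step {\bf (i)} alone proves dominance. For the estimators (\ref{deltac}), it gives the exact expression
\[
1-R(\theta,\delta_c)=\frac{c^2}{1+c^2}\;E_\theta\big[\,2c\,\theta\,\rho(cX)+(1-c^2)\,\rho^2(cX)\,\big],
\]
from which the theorem of Marchand and Nicoleris can be read off. For other $G$, the vectors $v_0$ and $e_1$ need not be proportional, and steps {\bf (ii)} and {\bf (iii)} serve to control their inner product.
\end{remark}

For every spherically unimodal $G$, the estimators of Section \ref{exlinear}, and those of Section \ref{exbounds} with one bound, are therefore minimax. With two bounds, they dominate $X$ on $[m_1,m_2]$.

Because Theorem \ref{main} holds for all $\sigma^2$ with the same prior, it also has a predictive version. The case $w=0$, $\alpha\equiv0$ is due to Fourdrinier et al.\ (2011).

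\begin{corollary}
In the setting of Theorem \ref{main}, let $Y\sim N_p(\theta,\sigma_Y^2I_p)$ be independent of $X$. Under Kullback--Leibler loss, the Bayes predictive density of $Y$ for $\pi$ dominates, on $C$, the Bayes predictive density for the flat prior on $\R^p$.
\end{corollary}

\noindent{\bf Proof.} Both risks are finite, since the logarithms of the marginal densities grow at most quadratically. By Theorem 1 of Brown, George and Xu (2008), the risk under $\pi$ minus the risk under the flat prior equals $\frac12\int_{s_0}^{\sigma^2}s^{-2}\Delta_s(\theta)\,ds$. Here $s_0=\sigma^2\sigma_Y^2/(\sigma^2+\sigma_Y^2)$, and $\Delta_s$ is the risk difference (\ref{risk}) for sampling variance $s$. Apply Theorem \ref{main} for each $s$. \qed

\subsection{Necessity of spherical unimodality}

The class of distributions in Theorem \ref{main} cannot be enlarged. To see this, it is enough to examine the risk at the origin for two kinds of constraints.

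\begin{theorem}\label{converse}
Let $G$ be any distribution on $\R^p$. Suppose that $R(0,\delta_\pi)\le p\sigma^2$ for all $\sigma>0$ and all $w\in[0,1)$, whenever $C$ is a ball centred at $0$ or a convex circular cone with vertex $0$ (a half-line if $p=1$). Then $G$ is spherically unimodal.
\end{theorem}

\noindent{\bf Proof.} Let $W_t=\alpha+\sqrt t\,Z$ and $U(x,t)=P(x-W_t\in C)$. Then $\partial_tU=\frac12\nabla^2U$, the $x$-derivatives of $U(\cdot,t)$ are bounded for each $t>0$, and $m=w+(1-w)U(\cdot,\sigma^2)$. By (\ref{risk}) and bounded convergence,
\[
\lim_{w\uparrow1}\frac{\Delta(0)}{1-w}=2\sigma^4E_0[\nabla^2U(X,\sigma^2)]=2\sigma^4\,\nabla^2U(0,2\sigma^2)=4\sigma^4\,\partial_tU(0,2\sigma^2).
\]
The family of sets in the statement is closed under $C\mapsto-C$. So, for each of them,
\begin{equation}\label{mono}
t\mapsto P(W_t\in C)\ \text{ is nonincreasing on }(0,\infty).
\end{equation}
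We deduce {\bf (i)} spherical symmetry from the cones, and {\bf (ii)} unimodality from the balls.

{\bf (i)} For a cone, $P(W_t\in C)\to P(Z\in C)$ as $t\to\infty$. By (\ref{mono}), the law of $W_t/\|W_t\|$ gives every small spherical cap at least its uniform probability. By differentiation of measures, its absolutely continuous part has density at least $1$ with respect to the uniform law. It is therefore uniform.

Let $Y$ be a homogeneous harmonic polynomial of degree $l\ge1$. We have just shown that $E[Y(W_t)/\|W_t\|^l]=0$. Put $L(u)=E[Y(\alpha)e^{-u\|\alpha\|^2/2}]$ for $u>0$. Completing the square and using the mean value property of $Y$, we find
\[
E\big[Y(W_t)e^{-s\|W_t\|^2/2}\big]=(1+st)^{-p/2-l}\,L\Big(\frac s{1+st}\Big).
\]
Now $\int_0^\infty s^{l/2-1}e^{-s\|z\|^2/2}\,ds$ is a constant multiple of $\|z\|^{-l}$, and $Y(z)/\|z\|^l$ is bounded. We may thus integrate the last display against $s^{l/2-1}ds$, and the result is zero. The substitutions $u=s/(1+st)$ and $r=1/t$ give
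\[
\int_0^ru^{l/2-1}L(u)\,(r-u)^{(p+l)/2-1}\,du=0\qquad\text{for all }r>0 .
\]
The same two facts show that $u^{l/2-1}L(u)$ is integrable on $(0,\infty)$. Taking Laplace transforms in this convolution equation, we get $L\equiv0$. As $L$ is itself a Laplace transform, it follows that $E[Y(\alpha/\|\alpha\|)\,\mathbb I_S(\|\alpha\|)]=0$ for every Borel set $S\subset(0,\infty)$. These polynomials and the constants span a dense subspace of the continuous functions on the sphere. Hence $G$ is spherically symmetric.

{\bf (ii)} The density of $W_t$ can now be written as $q_t(\|z\|)$. By the heat equation and the divergence theorem, $\partial_tP(\|W_t\|\le r)$ is a positive multiple of $q_t'(r)$. So $q_t$ is nonincreasing by (\ref{mono}), which means that the c.d.f.\ of $\|W_t\|^p$ is concave on $(0,\infty)$. Letting $t\to0$, the c.d.f.\ of $\|\alpha\|^p$ is also concave on $(0,\infty)$. Apart from a possible atom at $0$, $\|\alpha\|^p$ thus has a nonincreasing density. Together with {\bf (i)}, this is spherical unimodality. \qed

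\subsection{Non-spherical normal translations}

The proof of Theorem \ref{converse} uses values of $w$ close to $1$. When $w=0$, some departure from spherical symmetry is allowed. For normal translations, we can give the best dimension-free bound on the ratio of the eigenvalues.

\begin{theorem}\label{normal}
Let $w=0$ and $G=N_p(0,\Sigma)$ with $\Sigma$ positive definite. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma$.
\begin{enumerate}
\item[(a)] If $\kappa\le2$, then $R(\theta,\delta_\pi)<p\sigma^2$ for every $C$ and all $\theta\in C$.
\item[(b)] For every $\kappa>2$, there are a dimension $p$, a matrix $\Sigma$ with ratio $\kappa$ and a convex cone $C$ with vertex $0$ such that $R(0,\delta_\pi)>p\sigma^2$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.} Take $\sigma=1$ and $T=I_p+\Sigma$, so that $m(x)=P(x+T^{1/2}Z\in C)$. Let $v=v_T$ and $H=H_T$ be the gradient and the Hessian of $\log m$. If $Y$ has the $N_p(x,T)$ distribution conditioned on $C$, then
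\begin{equation}\label{vH}
v=T^{-1}(EY-x),\qquad H=T^{-1}\Cov(Y)\,T^{-1}-T^{-1}.
\end{equation}
A convolution of log-concave functions is log-concave (Pr\'ekopa, 1973), so $-T^{-1}\le H\le0$. Formula (\ref{risk}) reads $\Delta(\theta)=E_\theta[\|v\|^2+2\tr H]$.

(a) Apply Lemma \ref{geometry}(a) with the standard normal kernel and the set $T^{-1/2}C$. For this kernel $\psi'=-\psi$, so $A[\psi]=-\nabla^2M[\psi]$. In the original coordinates, we obtain
\[
\tr(TH)+v\cdot Tv+(x-\theta)\cdot v\le0\qquad\text{for }\theta\in C .
\]
Let $\tau$ be the smallest eigenvalue of $\Sigma$. Taking expectations and using (\ref{stein}),
\[
(1+\tau)E_\theta\|v\|^2\le E_\theta[v\cdot Tv]\le E_\theta[\tr\{(T+I_p)(-H)\}]\le2(1+\tau)E_\theta[\tr(-H)].
\]
Hence $\Delta(\theta)\le0$. All four members are positive, since $m$ is not constant. If the first inequality is an equality, then $v$ takes its values in the eigenspace of $\Sigma$ for $\tau$, and so do the columns of $H$. The third member then equals $(2+\tau)E_\theta[\tr(-H)]$, and the last inequality is strict. In either case $\Delta(\theta)<0$.

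(b) Choose $a>0$ with $2/\kappa<a^2<1$. Take
\[
\Sigma_0=\mathrm{diag}(1,\kappa,\dots,\kappa),\qquad \Sigma=s\Sigma_0,\qquad C=\{y:\ y_1\ge a\|\Sigma_0^{-1/2}y\|\}.
\]
Put $T_s=\Sigma_0+I_p/s$. Since $C$ is a cone and $T=sT_s$,
\[
s\,\Delta(0)=E\big[(\|v_{T_s}\|^2+2\tr H_{T_s})(Z/\sqrt s)\big]\ \longrightarrow\ \|v_{\Sigma_0}(0)\|^2+2\tr H_{\Sigma_0}(0)
\]
as $s\to\infty$. Dominated convergence applies because $-I_p\le H_{T_s}\le0$, so that $\|v_{T_s}(x)\|\le\|v_{T_s}(0)\|+\|x\|$. By (\ref{vH}), the limit is at least $E[Y_1^2]-2\tr\Sigma_0^{-1}$, where $Y$ is $N_p(0,\Sigma_0)$ conditioned on $C$. Conditioning on a cone leaves the $\chi^2_p$ law of $\|\Sigma_0^{-1/2}Y\|^2$ unchanged, so $E[Y_1^2]\ge a^2p$. The limit is therefore at least $a^2p-2-2(p-1)/\kappa$, which is positive for large $p$. \qed

\section{Concluding Remarks}

Theorems \ref{main} and \ref{converse} identify the random translations of a convex constraint for which the Bayes estimators under (\ref{prior}) always improve on $X$ over the nominal set. Only the shape of the distribution matters. Its scale, its tails and the prior probability that there is no constraint can all be chosen freely.

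Some questions are left open. When $w$ is fixed at $0$, Theorem \ref{normal} shows that further distributions $G$ yield dominance for every $C$, and we do not have a description of all of them. Our priors also move $C$ rigidly, so the two endpoints of an interval share one error; uncertainty about the size or shape of $C$ is not covered. Finally, the proofs use normality of $X$ and knowledge of $\sigma^2$, and we do not know how far either assumption can be relaxed.

\end{document}
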